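# On Local Computation without Condition Numbers in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linearly constrained multi-agent optimization problem, an agent can often recover its own part of the optimum from nearby data. Known guarantees of this kind depend on a global condition number or require a radius that grows with the network. We show that neither is needed once the nonzero constraint coefficients carry small independent relative errors. On any bounded-degree network, with coefficients of arbitrary magnitudes and relative errors of size $\sigma$, $\tilde O(\sigma^{-1}\epsilon^{-2})$ communication rounds achieve mean-square error $\epsilon$ per agent on random online data. The reason is a dimension-free conditioning theorem: after a diagonal scaling, the KKT matrix has entries bounded by one, and the expected fraction of its singular values below $\eta$ is $O(\sqrt{\eta/\sigma})$. The agents can find such a scaling by local computation. Examples show that polynomial dependence on $1/\epsilon$ is unavoidable, and that solving truncated sub-problems gives no comparable guarantee.

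## I. Introduction

When the decision vector of a network is a concatenation of individual actions, each agent needs only one coordinate of the optimum. It is then natural to ask how far information must travel. Rebeschini and Tatikonda [2] studied this question for network flows. Brown et al. [1] treated general linear constraints. They proved that the error of a $k$-hop sub-problem decays exponentially, at a rate set by the condition number of $A\nabla^2f(x)^{-1}A^T$. Shin, Anitescu and Zavala [3] obtained related bounds for nonlinear programs under uniform regularity conditions. As in the classical theory of banded inverses [4], a smallest singular value controls these results.

Large networks seldom have a useful smallest singular value. In the power-network experiment of [1], the condition number exceeds $10^6$, yet the average error decays quickly. The authors therefore asked for a stochastic notion of locality, for measures that agents can evaluate themselves, and for algorithms that do not aggregate problem data. Behind these requests lies a basic question: *is a typical sparse problem local, regardless of its size and conditioning?*

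Existing tools leave this open.

- Network decompositions need no condition number, but their radius grows as $\log N$ on a general network of $N$ agents [5].
- For sparse matrices with bounded integer entries, Lück's determinant argument [6] bounds the fraction of singular values in $(0,\eta)$ by $O(1/\log(1/\eta))$. This is independent of size, but it leads to a radius exponential in $1/\epsilon$ and does not allow arbitrary cost weights. The logarithm is essentially necessary in that bound [7].
- Randomizing the coefficients does not by itself remove small singular values. Random chains accumulate them at an inverse-logarithmic rate [8], and bidiagonal matrices can stay exponentially ill-conditioned under zero-preserving perturbations [9].

**Statement of Contribution.** We answer the question affirmatively in the smoothed model of relative perturbations. We prove that, apart from a small fraction of the spectrum, the ill-conditioning of a perturbed sparse problem can be removed by diagonal scaling. This gives a locality radius polynomial in $1/\epsilon$ and $1/\sigma$. The radius does not depend on the size or topology of the network, on the magnitudes of the coefficients, or on the ratios between different agents' curvatures. To our knowledge, no such bound was previously available.

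Several ingredients have classical origins. Quasi-definite regularization is standard [13], and so is scaling by matchings or by a convex program [11], [12]. Our determinant expansion resembles a monomer–dimer model [14]. The spectral count is an estimate of Wegner type [10], and Lemma IV.2 uses a case of Kiselman's minimum principle [15]. The new step is to prove such an estimate for a scaling that depends on all of the random coefficients.

**Organization.** Section II fixes the model. Section III states the results and the algorithm, and Section IV proves them. Section V gives examples that mark their limits, and Section VI concludes.

## II. Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathcal N_\eta(X)$ count the singular values of $X$ below $\eta$. The symbols $C,c_0$ denote positive absolute constants. We consider

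$$\min_{x\in\mathbb R^N}\ \sum_i\big(f_i(x_i)-c_ix_i\big)\quad\text{subject to}\quad Ax=b,\qquad b=Aa,\tag{1}$$

where $A\in\mathbb R^{M\times N}$. Columns (agents) are indexed by $i,k$ and rows (constraints) by $j$. The two index sets are disjoint. As in [1], two agents are neighbors when they share a constraint. We write $d(i,k)$ for hop distance, $x^*$ for the optimum, and $P$ for the orthogonal projection onto $\ker A$.

**(A1) Coefficients.** The nominal matrix $\bar A$ is real, with support $\mathcal E$ and at most $\Delta$ nonzeros in each row and column. For $e=(j,i)\in\mathcal E$ we set $A_e=\bar A_e\xi_e$, where the $\xi_e$ are independent $\mathcal N(1,\sigma^2)$ variables and $0<\sigma\le1$. Zeros remain zero. We assume that $\mathcal E$ contains a matching covering every row. Equivalently, $A$ has full row rank almost surely.

**(A2) Costs.** Each $f_i$ is twice continuously differentiable, with $1\le f_i''\le\kappa$. The lower bound is a choice of units. If $\mu_i\le f_i''\le\kappa\mu_i$ for arbitrary $\mu_i>0$, using $\sqrt{\mu_i}\,x_i$ as the variable only rescales the columns of $\bar A$. In particular, $\kappa=1$ covers all positive definite separable quadratic costs. Data and errors are measured in these units.

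**(A3) Online data.** The vector $(a,c)$ is Gaussian and independent of $A$, with arbitrary mean and covariance at most $I$. Agent $i$ observes $a_i,c_i$.

Finally, let $T$ be the logarithm of the largest ratio between the magnitudes of two nonzero entries in one row of $\bar A$.

## III. Locality without Conditioning, and Its Algorithmic Implications

### A. Problem Statement

As in the dispatch setting of [1], the costs and the constraint matrix are fixed while some data arrive online. After $K$ rounds, agent $i$ must output an estimate $\hat x_i$ that uses online data from at most $K$ hops away. We measure its quality by

$$\mathrm{MSE}=\frac1N\,\mathbb E\|\hat x-x^*\|^2,$$

where the expectation is over the coefficients and the online data.

### B. Foundations of Size-Free Locality

**Theorem III.1 (Conditioning).** Assume (A1). For every $\eta\in(0,1]$ there are positive diagonal matrices $D,D'$, depending on $A$ and $\eta$, such that the scaled KKT matrix

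$$\tilde H_0=\begin{pmatrix}D&0\\0&D'\end{pmatrix}\begin{pmatrix}I&A^T\\A&0\end{pmatrix}\begin{pmatrix}D&0\\0&D'\end{pmatrix}$$

has all entries in $[-1,1]$ and satisfies

$$\mathbb E\,\mathcal N_\eta(\tilde H_0)\le 700\,\Delta N\sqrt{\eta/\sigma}.$$

Thus, after an expected $\epsilon N$ singular values are discarded, the scaled condition number is $O(\Delta^3/(\sigma\epsilon^2))$, whatever $N$ and $\bar A$ may be.

*Proof Sketch.* We choose the scaling by minimizing a regularized determinant. The logarithm of the minimum is subharmonic in each coefficient and has logarithmic growth. A small imaginary change to a random coefficient therefore raises it little on average. On the other hand, many small singular values force large multipliers in the minimization, and a large multiplier makes that increase large.

**Theorem III.2 (Locality).** Assume (A1)–(A3), and let $\epsilon\in(0,1)$. There is an offline stage that gives each agent $O(\Delta)$ real numbers, after which Algorithm 1 achieves $\mathrm{MSE}\le\epsilon$ in

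$$O\!\left(\frac{\Delta^3\kappa^9}{\sigma\epsilon^2}\log^2\frac{2\Delta\kappa}{\sigma\epsilon}\right)$$

rounds. Each message contains at most $\Delta$ numbers.

*Proof Sketch.* A polynomial in the regularized, scaled KKT matrix approximates $P$ in Frobenius norm. Random data place little energy in the few directions where the approximation fails.

**Theorem III.3 (Locality without preprocessing).** Suppose in addition that each $f_i$ is even and that $(a,c)$ has mean zero. Agents that initially know only their own data and the parameters $\Delta,\kappa,\sigma,T,\epsilon$ can achieve $\mathrm{MSE}\le\epsilon$ in a number of rounds polynomial in $\Delta,\kappa,T,1/\sigma,1/\epsilon$ and independent of $N$.

The last theorem covers, for example, weighted least squares with centered data.

### C. Algorithmic Implications

Let $J=\mathrm{diag}(I_N,-I_M)$ and $\tilde H_\eta=\tilde H_0+\eta J$. Let $p$ be the Chebyshev approximation to $1/x$ specified in Section IV-D. With $[\cdot]_{11}$ denoting the primal block, set

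$$B=\frac{D\,[p(\tilde H_\eta)]_{11}\,D}{1+\eta},\qquad h(x)=x-a-\frac{\nabla f(x)-c}{\kappa},$$

where $f=\sum_if_i$.

> **Algorithm 1: Scaled Local Optimization**
>
> *Offline:* give agent $i$ its scaling factor, the scaling factors of its constraints, and coordinate $i$ of
> $$x^{(0)}=\mathbb E[x^*\mid A],\qquad o=(P-B)\,\mathbb E[h(x^*)\mid A].$$
>
> *Online:* for $n=0,\dots,n_*-1$, compute $x^{(n+1)}=a+o+B\,h(x^{(n)})$.
>
> *Output:* $\hat x=x^{(n_*)}$.

Each agent stores its primal coordinate and a copy of the dual coordinate of each of its constraints. One multiplication by $\tilde H_\eta$ then takes one round, and one application of $B$ takes $\deg p$ rounds. Cost functions are never transmitted in the online stage.

### D. Discussion

Scaling is essential in Theorem III.1. Consider disjoint bidiagonal blocks of length $l$ with nominal entries $1$ and $-2$. For small $\sigma$, each block typically retains a singular value exponentially small in $l$; compare [9]. Without scaling, a fraction of order $1/\log(1/\eta)$ of the spectrum can therefore lie below $\eta$.

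Our guarantees are averages over agents and data. They also concern the perturbed problem. Independent perturbations do not preserve exact relations between coefficients, such as the opposite entries of an incidence matrix.

## IV. Proofs of Main Results

We first reduce conditioning and locality to one quantity, the *defect* of a regularization. We then choose the regularization by a convex program and bound its expected defect. Throughout, fix $\eta\in(0,1]$ and put

$$\delta=\sqrt{\eta/\sigma},\qquad T_*=T+\log(8\Delta/\sigma),\qquad R=T_*/\delta.$$

### A. Relating regularized problems to the global problem

Let $\alpha\in\mathbb R^N$ and $\beta\in\mathbb R^M$ be positive vectors, also viewed as diagonal matrices. Define

$$H=\begin{pmatrix}I+\alpha&A^T\\A&-\beta\end{pmatrix}.$$

Thus $\alpha$ stiffens the variables and $\beta$ softens the constraints. The diagonal blocks of $H^{-1}$ are $Q$ and $-W$, where

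$$Q=(I+\alpha+A^T\beta^{-1}A)^{-1},\qquad W=(\beta+A(I+\alpha)^{-1}A^T)^{-1}.$$

Set

$$m_i=\alpha_iQ_{ii},\qquad m_j=\beta_jW_{jj},\qquad \mathrm{def}=\sum_im_i+\sum_jm_j.$$

We call $(\alpha,\beta)$ *admissible* if

$$\alpha_i\ge\eta\quad\text{for all }i,\qquad \alpha_i\beta_j\ge\eta^2|A_{ji}|^2\quad\text{for all }(j,i)\in\mathcal E.$$

The associated scalings are $D=(\eta\alpha^{-1})^{1/2}$ and $D'=(\eta\beta^{-1})^{1/2}$. With $S=\mathrm{diag}(D,D')$, we have $\tilde H_\eta=SHS$ and $Q=D[\tilde H_\eta^{-1}]_{11}D$.

**Lemma IV.1.** For an admissible pair, the entries of $\tilde H_0$ lie in $[-1,1]$ and the singular values of $\tilde H_\eta$ lie in $[\eta,\Delta+2]$. Moreover,

$$\mathcal N_\eta(\tilde H_0)\le4\,\mathrm{def},\qquad\|P-Q\|_F^2\le\mathrm{def}.$$

*Proof.* The entry bound restates admissibility. It gives $\|\tilde H_\eta\|\le\Delta+2$ by absolute row sums.

The matrix $X=J\tilde H_\eta$ has symmetric part at least $\eta I$, so its singular values are at least $\eta$. Also,

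$$X^{-1}+X^{-T}=X^{-1}(X+X^T)X^{-T}\succeq2\eta X^{-1}X^{-T}.$$

Taking traces yields $\eta^2\|\tilde H_\eta^{-1}\|_F^2\le\eta\operatorname{tr}X^{-1}=\mathrm{def}$. By Weyl's inequality, $\mathcal N_\eta(\tilde H_0)\le\mathcal N_{2\eta}(\tilde H_\eta)\le4\,\mathrm{def}$.

Next let $Q_0=(I+A^T\beta^{-1}A)^{-1}$. Then $P\preceq Q_0\preceq I$ and $Q\preceq Q_0$. Since $\operatorname{tr}P=N-M$,

$$\operatorname{tr}(Q_0-P)=\operatorname{tr}\big(\beta(\beta+AA^T)^{-1}\big)\le\operatorname{tr}(\beta W).$$

With $Y=Q_0^{1/2}\alpha Q_0^{1/2}$, we have $Q_0-Q=Q_0^{1/2}Y(I+Y)^{-1}Q_0^{1/2}$. Hence

$$\operatorname{tr}(Q_0-Q)\le\operatorname{tr}\big(Y(I+Y)^{-1}\big)=\operatorname{tr}(\alpha Q).$$

The trace norm of $P-Q$ is therefore at most $\mathrm{def}$. Its spectral norm is at most one, which proves the last claim. ∎

### B. Choosing the regularization

Write $t_i=\log\alpha_i$ and $t_j=\log\beta_j$. Allowing complex entries in $A$ for the moment, define

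$$Z(t)=\det(I+\alpha)\,\det\big(\beta+A(I+\alpha)^{-1}A^*\big).$$

A *configuration* $\omega=(U,V,F)$ consists of a row set $U$, a column set $V$ with $|V|=|U|$, and a column set $F$ disjoint from $V$. Its *marked* indices are the rows outside $U$ and the columns in $F$. Expanding in principal minors and applying Cauchy–Binet gives

$$Z(t)=\sum_\omega w_\omega\exp\Big(\sum_{v\text{ marked}}t_v\Big),\qquad w_\omega=|\det A_{U,V}|^2.\tag{2}$$

In particular, $\log Z$ is convex and increasing in $t$. The unmarked configurations show that $Z\ge\det(AA^*)$.

Let $\mu_t$ be the probability distribution proportional to the terms of (2). For real $A$ we have $Z=|\det H|$, so

$$m_v=\frac{\partial\log Z}{\partial t_v}=\mu_t(v\text{ is marked}).$$

For complex $A$ we take this as the definition of $m_v$. For real $A$, differentiating $H^{-1}$ gives $\partial m_i/\partial t_j=\alpha_i\beta_j(H^{-1})_{ij}^2\ge0$. This derivative is a covariance under $\mu_t$. Thus, for every column $i$ and row $j$,

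$$\mu_t(i\text{ and }j\text{ are marked})\ge m_im_j.\tag{3}$$

For $e=(j,i)$, put $\ell_e(t)=t_i+t_j-\log(\eta^2|A_e|^2)$. We choose the regularization by the convex program

$$\Phi(A)=\min\big\{\log Z(t):\ \ell_e(t)\ge0\ \ \forall e,\quad \log\eta\le t_i\le\log\eta+R\ \ \forall i\big\}.\tag{4}$$

Feasible points are admissible. For fixed $\alpha$, the best choice of $\beta$ is

$$\beta_j=\max_i\eta^2|A_{ji}|^2/\alpha_i.\tag{5}$$

The minimum is therefore attained, since $\alpha$ ranges over a compact set.

Let $t^*$ be a minimizer, with distribution $\mu^*$, marginals $m_v^*$ and defect $\mathrm{def}^*$. The constraints are linear, so there are multipliers $y_e,u_i,z_i\ge0$ satisfying complementary slackness and

$$m_j^*=\sum_iy_{ji},\qquad m_i^*=\sum_jy_{ji}+u_i-z_i.\tag{6}$$

We fix a measurable choice of these objects. From (2),

$$\log Z(t)-\Phi=\mathrm{KL}(\mu^*\|\mu_t)+\langle m^*,t-t^*\rangle.\tag{7}$$

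By (6) and complementary slackness,

$$\langle m^*,t-t^*\rangle=\sum_ey_e\ell_e(t)+\sum_iu_i(t_i-\log\eta)+\sum_iz_i(\log\eta+R-t_i).\tag{8}$$

Every term in (8) is nonnegative when $t$ is feasible.

### C. Sensitivity to one coefficient

For $s>0$, let $A^{e,s}$ be obtained from $A$ by multiplying entry $e$ by $1+\mathrm is$, where $\mathrm i=\sqrt{-1}$. Set

$$\Gamma_e(s)=\Phi(A^{e,s})-\Phi(A).$$

We bound this increment from above and from below.

We use one classical fact, the Hadamard representation for subharmonic functions [16, §4.2]. Suppose $\phi\not\equiv-\infty$ is subharmonic on $\mathbb C$ and $\phi(\zeta)\le\log^+|\zeta|^2+O(1)$. Then there is a positive measure $\nu$ of mass at most one such that, wherever $\phi$ is finite,

$$\phi(\zeta')-\phi(\zeta)=\int\log\frac{|\zeta'-r|^2}{|\zeta-r|^2}\,d\nu(r).\tag{9}$$

**Lemma IV.2.** For every $e$ and $s>0$, $\ \mathbb E\,\Gamma_e(s)\le15s/\sigma$.

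*Proof.* Condition on all other entries. Let $\phi(\zeta)$ be the value of (4) when entry $e=(j,i)$ equals $\bar A_e\zeta$. By (5) and compactness, $\phi$ is finite and continuous on $\mathbb C\setminus\{0\}$.

Fix $\zeta_0\ne0$, and take $\mu^*$ and the multipliers at $\zeta_0$. Let $t$ be feasible at another point $\zeta\neq0$. Formula (8) at $\zeta_0$ gives

$$\langle m^*,t-t^*\rangle\ge y_e\log(|\zeta|^2/|\zeta_0|^2).$$

Apply Jensen's inequality to (2) with the distribution $\mu^*$, and minimize over $t$. This yields

$$\phi(\zeta)\ge\phi(\zeta_0)+\sum_{\omega:\,\mu^*(\omega)>0}\mu^*(\omega)\log\frac{w_\omega(\zeta)}{w_\omega(\zeta_0)}+y_e\log\frac{|\zeta|^2}{|\zeta_0|^2}.$$

Each $w_\omega$ is the squared modulus of an affine function of $\zeta$. The right side is thus subharmonic, and it equals $\phi(\zeta_0)$ at $\zeta_0$. Hence $\phi$ satisfies the local sub-mean inequality at every nonzero point.

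Now evaluate (2) at $\alpha=\eta I$, with $\beta$ given by (5). A term depends on $\zeta$ either through $\beta_j$ or through a minor containing row $j$, but never through both. So $\phi(\zeta)\le\log^+|\zeta|^2+O(1)$. In particular, $\phi$ extends subharmonically across zero, and (9) applies.

The other entries are real, so $\phi(\bar\zeta)=\phi(\zeta)$. Average (9) over $\zeta'=\xi(1\pm\mathrm is)$, where $\zeta=\xi=\xi_e$. The AM–GM inequality and the parallelogram law give

$$\Gamma_e(s)\le\int\log\Big(1+\frac{s^2\xi^2}{(\xi-\operatorname{Re}r)^2}\Big)\,d\nu(r).$$

The measure $\nu$ does not depend on $\xi$. It remains to bound $\mathbb E\log(1+s^2/v^2)$, where $v=1-r/\xi$ and $r$ is a fixed real number.

The density $\rho$ of $\xi$ satisfies $|\xi|\rho(\xi)\le1/\sigma$. For $r\neq0$ we have $|d\xi/\xi|=|dv/(1-v)|$, so $v$ has density at most $2/\sigma$ on $[-\frac12,\frac12]$. For $r=0$ it never lies in that interval. Since $\int_{\mathbb R}\log(1+s^2/v^2)\,dv=2\pi s$, the interval contributes at most $4\pi s/\sigma$. Its complement contributes at most $\log(1+4s^2)\le2s$. The total is at most $15s/\sigma$. ∎

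**Lemma IV.3.** Let $A$ be real and $e=(j,i)\in\mathcal E$. Then $\Gamma_e(s)\ge0$ for all $s>0$. If $y\in(0,1]$, $y_e\ge y$ and $z_i\le y/2$, then

$$\Gamma_e(14\eta/y)\ge y/8.$$

*Proof.* Every $t$ feasible for $A^{e,s}$ is feasible for $A$. If $j\in U$ and $i\in V$, then

$$|\det A^{e,s}_{U,V}|^2=(\det A_{U,V})^2+s^2A_e^2(\det A_{U\setminus j,\,V\setminus i})^2.$$

All other minors are unchanged. The map $(U,V,F)\mapsto(U\setminus j,V\setminus i,F\cup i)$ is a bijection from these configurations onto those that mark both $i$ and $j$. Writing $Z'$ for (2) with the matrix $A^{e,s}$, we obtain

$$\frac{Z'(t)}{Z(t)}=1+\frac{s^2A_e^2}{\alpha_i\beta_j}\,\mu_t(i\text{ and }j\text{ are marked}).$$

Combining this with (3), (7) and (8) gives

$$\log Z'(t)-\Phi(A)\ge\mathrm{KL}(\mu^*\|\mu_t)+y_e\ell_e(t)+\log\Big(1+\frac{s^2m_i(t)m_j(t)}{\eta^2\exp\ell_e(t)}\Big).\tag{10}$$

All three terms are nonnegative, which proves the first claim.

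For the second claim, (6) gives $m_i^*,m_j^*\ge y/2$. Take $s=14\eta/y$ and distinguish three cases.

1. If $\ell_e(t)\ge1$, the second term of (10) is at least $y$.
2. If $m_i(t)\le y/8$ or $m_j(t)\le y/8$, the Hellinger lower bound on relative entropy makes the first term at least $(\sqrt{y/2}-\sqrt{y/8})^2=y/8$.
3. Otherwise the third term is at least $\log\big(1+196/(64\exp(1))\big)>\log2>y/8$.

Minimizing over $t$ completes the proof. ∎

**Proposition IV.4.** $\ \mathbb E\,\mathrm{def}^*\le173\,\Delta N\delta$.

*Proof.* We bound the three families of multipliers in turn.

*The multipliers $z_i$.* Let $t^0$ be given by $\alpha=\eta I$ and (5). By (7) and (8),

$$R\sum_iz_i\le\log Z(t^0)-\log\det(AA^T).$$

The right side is invariant under row scaling. We may thus assume that the largest magnitude in each row of $\bar A$ is one. Hadamard's inequality gives $Z(t^0)\le2^N\prod_j2\|A_{j,*}\|^2$, and Jensen's inequality gives $\mathbb E\log\|A_{j,*}\|^2\le\log(2\Delta)$.

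Choose a matching covering the rows, and let $V$ be its column set. Then $\det(AA^T)\ge(\det A_{[M],V})^2$. This minor is affine in any matched entry, with the complementary minor as slope. For every real $r$,

$$\mathbb E\log|A_e-r|\ge\log(\sigma|\bar A_e|)-1.$$

Indeed, the expectation is smallest at $r=\bar A_e$, and a standard normal variable has expected log-modulus greater than $-1$. Integrating out the matched entries one at a time gives

$$\mathbb E\log|\det A_{[M],V}|\ge M(\log\sigma-1-T).$$

As $M\le N$, these estimates imply $R\,\mathbb E\sum_iz_i\le2NT_*$. Thus $\mathbb E\sum_iz_i\le2N\delta$.

*The multipliers $y_e$.* By (6), $y_e\le1$. Lemmas IV.2 and IV.3 and Markov's inequality give

$$\mathbb P(y_e\ge y,\ z_i\le y/2)\le\frac8y\cdot\frac{15}{\sigma}\cdot\frac{14\eta}{y}=\frac{1680\,\delta^2}{y^2}.$$

Integrating the minimum of this bound and one over $y$, we obtain $\mathbb E\,y_e\le82\delta+2\,\mathbb E\,z_i$.

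*The multipliers $u_i$.* If $u_i>0$, then $\alpha_i=\eta$ and $z_i=0$. Hence $u_i\le m_i^*=\eta Q_{ii}\le\eta\le\delta$.

Finally, (6) gives $\mathrm{def}^*\le2\sum_ey_e+\sum_iu_i$. Its expectation is at most $(164\Delta+8\Delta+1)N\delta$. ∎

### D. Putting it all together

*Proof of Theorem III.1.* Use the scaling associated with $t^*$, and combine Lemma IV.1 with Proposition IV.4. ∎

*Proof of Theorem III.2.* Let $\Lambda=\Delta+2$, and let $\mathsf T_l$ be the Chebyshev polynomial of degree $l$. Define $p$ by

$$1-xp(x)=\mathsf T_l\Big(\frac{\Lambda^2+\eta^2-2x^2}{\Lambda^2-\eta^2}\Big)\Big/\mathsf T_l\Big(\frac{\Lambda^2+\eta^2}{\Lambda^2-\eta^2}\Big).$$

For $\eta\le|x|\le\Lambda$, the usual Chebyshev estimate gives

$$|p(x)-1/x|\le\frac2\eta\exp(-2l\eta/\Lambda).\tag{11}$$

Choose $l=O(\Delta\eta^{-1}\log(2/\eta))$ so that this is at most $\eta$. Since $\|D\|\le1$ and $\|Q\|\le1$, we get $\|B\|\le1$ and $\|B-Q\|\le2\eta$. Lemma IV.1 then gives

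$$\|P-B\|_F^2\le2\,\mathrm{def}+8\eta^2N.\tag{12}$$

Now condition on $A$. The optimality conditions for (1) read $x^*=a+Ph(x^*)$. The map $x\mapsto x-\nabla f(x)/\kappa$ is $(1-1/\kappa)$-Lipschitz. It follows that changing the data from $(a,c)$ to $(a',c')$ changes each of $x^*$ and $h(x^*)$ by at most

$$\kappa\|a-a'\|+\|c-c'\|.$$

By the Gaussian Poincaré inequality, both vectors have covariance at most $2\kappa^2I$.

Write $\bar h=\mathbb E[h(x^*)\mid A]$. The iterates satisfy

$$x^{(n+1)}-x^*=B\big(h(x^{(n)})-h(x^*)\big)-(P-B)\big(h(x^*)-\bar h\big).$$

Let $E_n=(\mathbb E[\|x^{(n)}-x^*\|^2\mid A])^{1/2}$. Then $E_0\le\kappa\sqrt{2N}$, and

$$E_{n+1}\le(1-1/\kappa)E_n+\sqrt2\,\kappa\|P-B\|_F.$$

Therefore

$$E_n^2\le4\kappa^2N\exp(-2n/\kappa)+4\kappa^4\|P-B\|_F^2.\tag{13}$$

Take $\delta=\epsilon/(C\Delta\kappa^4)$, so that $\eta=\sigma\delta^2$, and take $n_*=\lceil\kappa\log(8\kappa^2/\epsilon)\rceil$. For large enough $C$, (12), (13) and Proposition IV.4 give $\mathrm{MSE}\le\epsilon$. The number of rounds is $n_*\deg p$, which has the stated order. ∎

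### E. Finding the scaling locally

We first show that an approximate solution of (4) suffices.

**Lemma IV.5.** Every feasible $t$ satisfies

$$\mathrm{def}(t)\le4\big(\log Z(t)-\Phi\big)+2\,\mathrm{def}^*.$$

*Proof.* Let $X$ be the number of marked rows. Then

$$\mathbb E_{\mu_t}2^{-X}=\frac{Z(\alpha,\beta/2)}{Z(\alpha,\beta)}=\det\big(I-\tfrac12\beta^{1/2}W\beta^{1/2}\big)\le\exp\Big(-\tfrac12\sum_jm_j(t)\Big).$$

The variational inequality for relative entropy states that

$$-(\log2)\,\mathbb E_{\mu^*}X\le\mathrm{KL}(\mu^*\|\mu_t)+\log\mathbb E_{\mu_t}2^{-X}.$$

Hence $\sum_jm_j(t)\le2\,\mathrm{KL}(\mu^*\|\mu_t)+2\sum_jm_j^*$. The same argument applies to columns, using $Z=\det\beta\,\det Q^{-1}$. Add the two bounds, and bound the relative entropy by (7) and (8). ∎

*Proof of Theorem III.3.* Under the additional assumptions, $x^*$ and $h(x^*)$ are odd functions of $(a,c)$. Thus $x^{(0)}=o=0$, and only the scaling must be computed.

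Eliminate $\beta$ by (5). The resulting objective $\Psi$ is convex on the box $[\log\eta,\log\eta+R]^N$, because $\log Z$ is convex and increasing. For each row $j$, let $i(j)$ attain the maximum in (5), with ties broken by a fixed local rule. A subgradient of $\Psi$ is

$$\gamma_i=m_i-\sum_{j:\,i(j)=i}m_j,\qquad|\gamma_i|\le\Delta.$$

Every point of the box yields an admissible pair, and $m_v=\eta|(\tilde H_\eta^{-1})_{vv}|$. By (11), agents can estimate each $m_v$ within $\delta/R$ by collecting a neighborhood of radius

$$O\big(\Delta\eta^{-1}\log(2R/(\eta\delta))\big).$$

The estimated subgradient has entries of magnitude at most $3\Delta$, each with error at most $2\Delta\delta/R$.

Run $n=\lceil(R/\delta)^2\rceil$ projected subgradient steps of size $R/(3\Delta\sqrt n)$, and average the iterates. Projection and averaging are coordinatewise. The standard subgradient bound, with the estimation error added, gives

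$$\Psi-\Phi\le\frac{3\Delta RN}{\sqrt n}+2\Delta\delta N\le5\Delta N\delta.$$

By Lemma IV.5 and Proposition IV.4, the resulting scaling has expected defect $O(\Delta N\delta)$. Estimates (12) and (13) hold for every admissible scaling, so Algorithm 1 achieves the required accuracy with $\delta=\epsilon/(C\Delta\kappa^4)$. All round counts are polynomial in the stated parameters. ∎

## V. Examples

In this section $f_i(x)=x^2/2$, $a=0$, and $c$ is standard Gaussian, so $x^*=Pc$. Given $A$, the best $K$-round estimate is the conditional mean given the data within $K$ hops. Its total squared error is

$$\sum_{d(i,k)>K}P_{ik}^2.\tag{14}$$

### A. Rendezvous: polynomial decay is unavoidable

**Proposition V.1.** For every $K\ge1$ and $\sigma\in(0,1]$, there is an instance satisfying (A1) with $\Delta=2$ on which every $K$-round algorithm has $\mathrm{MSE}\ge c_0K^{-3/2}$.

*Proof.* Take a path of $N=K+2$ agents, with one constraint on each consecutive pair. Choose the nominal coefficients so that the kernel is spanned by $(1,\tau,\dots,\tau,\lambda)$, where $\tau,\lambda>0$.

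For the perturbed kernel vector $v$, we have $r:=|v_N/v_1|=\lambda\exp(X)$. Here $X$ is a sum of $K+1$ independent centered variables whose variances are bounded uniformly in $\sigma$. By Chebyshev's inequality, some unit interval contains $X$ with probability at least $c_0/\sqrt K$. Choose $\lambda$ so that $|\log r|\le1/2$ on that event.

As $\tau\to0$, $P_{1N}^2\to r^2/(1+r^2)^2$, which is bounded below on the event. Since $d(1,N)>K$, the claim follows from (14), after adjusting $c_0$. ∎

### B. State estimation: truncation is not enough

The algorithm of [1] solves the sub-problem formed by the variables within $K$ hops and the constraints involving only those variables.

**Proposition V.2.** For every $K$ and $\sigma\in(0,1]$, there is an instance satisfying (A1) with $\Delta=3$ on which this algorithm has $\mathrm{MSE}\ge1/6$.

*Proof.* Take a cubic graph with $n$ vertices and girth sufficiently large in terms of $K$. Use an angle $\theta_u$ for each vertex and a flow $q_{uv}$ for each edge, with nominal constraints

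$$q_{uv}+L(\theta_u-\theta_v)=0.$$

Then $N=5n/2$ and $\operatorname{tr}P=n$.

Let $P^{(i)}$ project onto the kernel of the constraints retained by agent $i$. This kernel contains $\ker A$, so the agent's mean-square error is $P^{(i)}_{ii}-P_{ii}$.

If $i$ is a flow variable, the retained constraints form a forest. For any nonzero perturbations, we can set that flow to one and all other flows to zero, and then solve for angles of size $O(1/L)$. Hence $P^{(i)}_{ii}\to1$ as $L\to\infty$. By bounded convergence, the total expected error is at least $3n/2-n-o(1)=N/5-o(1)$. ∎

Theorem III.2 applies to these instances uniformly in $L$. The difference is that Algorithm 1 can stiffen variables as well as relax constraints.

### C. Random signs: the exact rate

For a different coefficient model, a symmetry argument determines the optimal rate. It requires no rank assumption.

**Proposition V.3.** Give the nonzero entries of any matrix independent uniform signs. Then

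$$\mathbb E\sum_{i,k}d(i,k)P_{ik}^2\le|\mathcal E|/4,$$

where pairs in different components contribute zero. The optimal $K$-round MSE is therefore at most $\Delta/(4K+4)$. On a suitable path it is at least $1/(8K+4)$.

*Proof.* Expand $P_{ik}$ in Walsh characters of the signs, indexed by sets $\mathcal S\subseteq\mathcal E$. Negating a row leaves $P$ unchanged. Negating a column negates the corresponding row and column of $P$.

For $i\ne k$, it follows that a nonzero coefficient $\hat P_{ik}(\mathcal S)$ requires $\mathcal S$ to have odd degree exactly at $i$ and $k$ in the bipartite row–column graph. Such a set contains a path from $i$ to $k$, so $|\mathcal S|\ge2d(i,k)$.

Let $P^e$ be the projection after sign $e$ is flipped. Both $P$ and $P^e$ are obtained from the projection with that row deleted by subtracting a projection of rank at most one. Thus $\|P-P^e\|_F^2\le2$, and Parseval's identity gives

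$$2\,\mathbb E\sum_{i,k}d(i,k)P_{ik}^2\le\sum_{i,k,\mathcal S}|\mathcal S|\,\hat P_{ik}(\mathcal S)^2=\frac14\sum_e\mathbb E\|P-P^e\|_F^2\le\frac{|\mathcal E|}2.$$

The upper bound on the MSE follows from (14).

For the lower bound, take unit magnitudes on a path of $N=4K+2$ agents. Then $|P_{ik}|=1/N$, and each agent sees at most half of the data. Its error is at least $1/(2N)$. ∎

## VI. Conclusion

Under small relative perturbations of the coefficients, sparse linearly constrained problems are local on average, with a radius independent of network size and global conditioning. The poorly conditioned directions that survive a suitable diagonal scaling are few, and random online data seldom excite them.

Two questions remain. The first is the optimal exponent. For fixed $\Delta,\kappa,\sigma$, we have shown that the worst-case error lies between $\Omega(K^{-3/2})$ and $\tilde O(K^{-1/2})$. Proposition V.3 suggests that $K^{-1}$ may be the answer.

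The second is whether any size-free guarantee holds for all unperturbed real matrices. Such a guarantee would imply a superlinear lower bound for linear circuits with arbitrary real coefficients computing the Walsh–Hadamard transform, a problem of the kind studied in [17]. Indeed, a linear-size circuit gives a bounded-degree constraint system. Making its internal variables negligible by column scaling leaves a projection that spreads each input evenly over all outputs.

## References

[1] R. Brown, F. Rossi, K. Solovey, M. T. Wolf, and M. Pavone, "On local computation for optimization in multi-agent systems," arXiv:2002.12313, 2020.

[2] P. Rebeschini and S. Tatikonda, "Locality in network optimization," arXiv:1509.06246.

[3] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," arXiv:2101.03067.

[4] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

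[5] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "Local computation: Lower and upper bounds," *J. ACM*, vol. 63, 2016.

[6] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues," *Geom. Funct. Anal.*, vol. 4, 1994.

[7] Ł. Grabowski, "Group ring elements with large spectral density," *Math. Ann.*, vol. 363, 2015.

[8] F. J. Dyson, "The dynamics of a disordered linear chain," *Phys. Rev.*, vol. 92, 1953.

[9] A. Sankar, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.

[10] F. Wegner, "Bounds on the density of states in disordered systems," *Z. Phys. B*, vol. 44, 1981.

[11] N. Linial, A. Samorodnitsky, and A. Wigderson, "A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents," *Combinatorica*, vol. 20, 2000.

[12] I. S. Duff and S. Pralet, "Strategies for scaling and pivoting for sparse symmetric indefinite problems," *SIAM J. Matrix Anal. Appl.*, vol. 27, 2005.

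[13] R. J. Vanderbei, "Symmetric quasidefinite matrices," *SIAM J. Optim.*, vol. 5, 1995.

[14] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.*, vol. 25, 1972.

[15] C. O. Kiselman, "The partial Legendre transformation for plurisubharmonic functions," *Invent. Math.*, vol. 49, 1978.

[16] W. K. Hayman and P. B. Kennedy, *Subharmonic Functions*, vol. I. Academic Press, 1976.

[17] L. G. Valiant, "Graph-theoretic arguments in low-level complexity," in *Proc. MFCS*, 1977.
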